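# On-Off Systems with Strategic Customers: Optimal Control beyond Exhaustive Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fluid on-off system of Sun, Liu and Yan (2025), in which one server moves among $n$ queues and customers join only if their wait is acceptable. They optimize over exhaustive policies and show that at most one queue needs service after it is cleared. We remove the restriction to exhaustive service. When the visiting order is fixed, we find a policy that is optimal among *all* policies, including non-exhaustive, time-varying and history-dependent ones. With at most one exception, it either leaves a queue upon clearance or does not serve it. Its cycle length is one of $2n+1$ explicit values, it is computed in $O(n\log n)$ operations, and it can earn nearly $n$ times as much as the best exhaustive policy. We then free the visiting order, assuming positive switchover times that depend only on the departing queue. Exact optimization becomes PSPACE-hard. We give a polynomial-time randomized algorithm that earns at least $3/5$ of the optimum in expectation, and a randomized polynomial-time approximation scheme for switchover times of bounded ratio.

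*Key words:* on-off systems; fluid queueing games; polling systems; approximation algorithms.

## 1. Introduction

A traffic signal or a make-to-order machine serves one stream at a time and loses time whenever it switches. Drivers and buyers who foresee a long wait go elsewhere, so the schedule determines how much demand the system retains.

Sun, Liu and Yan (2025), henceforth SLY, introduced a fluid model of this interaction. Their main result (Theorems 4 and 5) concerns *exhaustive policies*: the server visits the queues cyclically, clears each one, and then stays for a fixed post-clearance duration. They prove that at most one of these durations needs to be positive, and they find it in at most $2n$ steps. They also give a linear program for the best constant on-off durations, and show that it has an exhaustive solution for throughput maximization with equal service rates.

We ask what the planner can achieve without these restrictions. We distinguish two regimes:

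1. in the *cyclic* regime, the visiting order is fixed, but visit lengths may depend arbitrarily on time and history;
2. in the *flexible* regime, the planner also chooses which queue to visit next.

We solve the cyclic regime exactly. Rank the queues by reward times service rate. An optimal policy clears the top-ranked queues, passes the others without service, and gives any remaining time to a single queue (Theorem 1). Thus the one-queue property of SLY holds for the optimum over all cyclic policies. We compute this policy in $O(n\log n)$ operations (Theorem 2). Its advantage over the best exhaustive policy can approach a factor of $n$, and this is tight (Proposition 1).

In the flexible regime we assume that switchover times are positive and depend only on the departing queue. Deciding whether the first-best reward is attainable is then PSPACE-hard (Proposition 2). We bound every policy by a compact linear program and round it to a schedule that retains $3/5$ of its value in expectation (Theorem 3). If the ratio between switchover times is bounded, the guarantee improves to $1-\varepsilon$ for any fixed $\varepsilon>0$ (Theorem 4). Flexible routing can gain a factor approaching $n/2$ over cyclic service of the best subset of queues, and this is also tight (Proposition 3).

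**Organization of the Paper.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the cyclic and flexible regimes. Section 6 lists what remains open. The proofs are in the Appendix.

## 2. Related Work

Strategic joining in observable queues goes back to Naor (1969). Our results draw on three lines of research.

*Vacation Systems.* Economou and Kanta (2008) and Guo and Hassin (2011) study strategic customers at a single queue with an intermittently available server. The multi-queue model is due to SLY. The program in our Lemma 2 is their linear program in another form, and they observed that an equilibrium outcome can be reproduced by announcing its on-off durations. We prove that this program also bounds nonperiodic policies, and we solve it explicitly.

*Polling Systems.* Visit frequencies are a classical tool for designing routes and bounding performance (Boxma et al. 1993, Lan and Olsen 2006). Hu et al. (2020) study fluid control with holding costs, and Martinelli and Valigi (2002) study two-product scheduling with finite buffers. We show that strategic balking has the same effect on throughput as a finite buffer.

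*Perpetual Scheduling.* With instantaneous service and equal switchover times, our problem resembles the recharging bandits of Immorlica and Kleinberg (2018). We borrow two ideas from them: interleaving randomly shifted arithmetic progressions, and combining enumeration for frequent actions with rounding for rare ones. In our setting visit lengths are decisions, a long visit drives away customers elsewhere, and backlog carries over between visits. These features require different relaxations and proofs. Theorem 4 also uses the shifting argument of Hochbaum and Maass (1985). Our hardness proof follows Kleinberg and Mishra (2026) in reducing from pinwheel scheduling, which Fotakis et al. (2026) proved PSPACE-complete.

## 3. Model and Preliminaries

There are $n\ge2$ first-come-first-served fluid queues, initially empty. Queue $i$ has arrival rate $\lambda_i>0$, service rate $\mu_i>\lambda_i$, waiting patience $\theta_i>0$, and reward $r_i>0$ per served customer. Leaving queue $i$ takes a switchover time $\tau_i\ge0$, and $S:=\sum_i\tau_i>0$. Put
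$$\rho_i=\lambda_i/\mu_i,\qquad w_i=r_i\lambda_i .$$
We count the customers of queue $i$ in units of $\lambda_i$. They then arrive at rate $1$, are served at rate at most $1/\rho_i$, and earn $w_i$ per unit.

A *policy* is a deterministic rule, known to the customers, that decides from the history when the server leaves and where it goes. Visits may have length zero or last forever. A policy is *cyclic* if it visits all queues in a fixed order, once per cycle.

**Definition 1 (Equilibrium).** In an equilibrium, a customer of queue $i$ joins if her waiting time would be below $\theta_i$ and balks if it would exceed $\theta_i$.

The *reward* of a policy and an equilibrium is the upper limit, as $t\to\infty$, of the reward collected in $[0,t]$ divided by $t$. Let $V^{\rm ex}\le V^{\rm cyc}\le V$ be its suprema over the exhaustive policies of SLY, over cyclic policies, and over all policies. As in SLY, the first class includes serving one queue forever.

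A *timetable* is a policy that fixes all visits in advance. For convenience, a timetable may contain idle time and consecutive visits to one queue. Corollary 1 shows that neither helps. A *job* is a visit together with the switchover that follows it. Our randomized algorithms draw a timetable and announce it at time zero. Data are rational in all complexity statements.

## 4. Cyclic Regime

We first describe the equilibrium under an arbitrary timetable, and then optimize over cyclic ones.

### 4.1. Equilibrium Analysis

Fix a timetable and a queue, and drop the queue index. Let the visits be $[s_k,e_k]$, with lengths $L_k$. Set $b_0=0$ and
$$a_k=\max\{b_{k-1},\,s_k-\theta\},\qquad b_k=\min\{a_k+L_k/\rho,\ e_k\}.\tag{1}$$
An *operation* is any way of admitting part of the arrivals, and serving them during the visits at rate at most $1/\rho$, such that the queue content never exceeds $\theta$.

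**Lemma 1 (Equilibrium and Finite Buffers).**

(i) The equilibrium outcome is unique up to null sets. Visit $k$ serves exactly the customers who arrive in $(a_k,b_k)$.

(ii) By any time $t$, the equilibrium has served at least as many customers as any operation.

To bound the equilibrium reward from below, we may therefore construct any convenient operation and ignore incentives.

**Corollary 1.**

(i) The values $V^{\rm cyc}$ and $V$ are unchanged if only timetables are allowed.

(ii) Turning off-time of a queue into on-time does not reduce the number it serves. Inserting extra time anywhere in a timetable does not reduce the number served up to corresponding points.

(iii) A visit of length $L$ that follows an off period of length $G$ serves at least $\min\{L/\rho,L+\theta,L+G\}$ and at most $\min\{L/\rho,L+\theta\}$.

### 4.2. Optimal Cyclic Policy

Let $g\in[0,1/S]$ be the number of cycles per unit time and $x_i$ the fraction of time spent at queue $i$. Define
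$$\phi_i(x_i,g)=\min\{x_i/\rho_i,\ x_i+\theta_ig,\ 1\},$$
$$\Phi(g)=\max\Big\{\sum_iw_i\phi_i(x_i,g):\ x\ge0,\ \sum_ix_i=1-Sg\Big\}.$$

**Lemma 2 (Periodic Timetables Suffice).** The function $\Phi$ is concave and $V^{\rm cyc}=\max_g\Phi(g)$. For $g>0$, the value $\Phi(g)$ is earned by the periodic timetable with visit lengths $x_i/g$, where $x$ is any maximizer. The value $\Phi(0)=\max_iw_i$ is earned by serving one queue forever.

Label the queues so that $r_1\mu_1\ge\dots\ge r_n\mu_n$; this need not be the visiting order. For a cycle length $C$, put
$$P_i=\frac{\theta_i}{1-\rho_i},\qquad h_i(C)=\rho_i\min\{C,P_i\}.$$
By (1), periodic visits of length $h_i(C)$ end exactly when queue $i$ is cleared, from the second cycle on. For $1\le k\le n$, let $C_k$ be the solution of
$$C=S+\sum_{i\le k}h_i(C).$$
Dividing by $C$ shows that the solution exists and is unique, and that $C_1<\dots<C_n$.

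**Theorem 1 (Structure of an Optimal Cyclic Policy).** Among all cyclic policies, either serving a queue with the largest $w_i$ forever is optimal, or a periodic timetable of the following form is optimal, for some cycle length $C$ and some $k\in\{0,\dots,n\}$.

(i) Each queue $i\le k$ is allotted $h_i(C)$ and each queue $i>k$ is allotted zero. The remaining time $T=C-S-\sum_{i\le k}h_i(C)\ge0$ is added to a single queue.

(ii) If $T>0$, that queue is either queue $k+1$, with $T<h_{k+1}(C)$, or a queue $j\le k$ that maximizes $w_j$ among the queues with $P_j<C$.

(iii) If $T=0$, then $C=C_k$. If $T>0$, then $C\in\{P_1,\dots,P_n\}$.

The exceptional queue is therefore either cut short or served after clearance. Counting $C=\infty$, there are at most $2n+1$ candidate cycle lengths, and concavity lets us search them by bisection.

> **Algorithm 1: Computing an Optimal Cyclic Policy**
>
> 1. Sort the numbers $P_i$. Sort the $2n$ numbers $r_i\mu_i$ and $w_i$.
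> 2. To evaluate $C\ge S$, give queue $i$ a *first piece* of length $h_i(C)$ and unit value $r_i\mu_i$, and a *second piece* of length $(C-P_i)^+$ and unit value $w_i$. Fill the time $C-S$ with pieces in decreasing order of value. Break ties in favor of first pieces and then of lower indices. Assign any excess time arbitrarily, at value zero. Divide the total value by $C$.
> 3. Find the best $C$ by bisection in the list $C_1,\dots,C_n$ and in the list of distinct values $P_i\ge S$. Compare both with $C=\infty$, of value $\max_iw_i$. Break all ties toward shorter cycles and return the best allocation.

**Theorem 2.** Algorithm 1 returns an optimal cyclic policy of the form in Theorem 1. It evaluates $O(\log n)$ cycle lengths and uses $O(n\log n)$ arithmetic operations.

The next result compares this policy with that of SLY.

**Proposition 1 (Cost of Exhaustive Service).**

(i) If $\min_ir_i\mu_i>V^{\rm cyc}$, then $V^{\rm ex}=V^{\rm cyc}$. The condition holds whenever all $r_i\mu_i$ are equal.

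(ii) For every $n$, the supremum of $V^{\rm cyc}/V^{\rm ex}$ over instances is $n$. This holds even for instances in which only the service rates differ.

Part (i) extends Theorem 3 of SLY. In part (ii), one slow queue holds an exhaustive server for so long that nearly everyone else balks.

## 5. Flexible Regime

The server may now choose its route. Throughout this section, $\tau_i>0$ for all $i$.

### 5.1. Complexity

**Proposition 2 (Hardness).** Deciding whether $V=\sum_iw_i$ is PSPACE-hard, even if the queues differ only in their patience.

Unless P = PSPACE, Theorem 2 therefore has no polynomial-time analogue in this regime.

### 5.2. Near-Optimal Flexible Policies

Let $f_i$ be the frequency of visits to queue $i$, $x_i$ the fraction of time spent there, and $y_i$ the fraction of its customers who are served. Let $U$ be the maximum of $\sum_iw_iy_i$ over $x,f,y\ge0$ subject to
$$\sum_j(x_j+\tau_jf_j)=1,\qquad y_i\le x_i/\rho_i,\qquad y_i\le x_i+\theta_if_i,\tag{2}$$
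$$y_i\le x_i+\min\{\tau_i,\theta_i\}f_i+\sum_{j\ne i}\min\{x_j+\tau_jf_j,\ \theta_if_j\},\tag{3}$$
for all $i$. This is a linear program of size $O(n^2)$. Constraint (3) records that a job elsewhere loses all arrivals to queue $i$ except those in its last $\theta_i$ time units.

> **Algorithm 2: Interleaved Timetable**
>
> 1. Solve (2)–(3). Let $J=\{j:f_j=0\}$ and $\xi=\sum_{j\in J}x_j$.
> 2. If $\xi=1$, serve a queue with the largest $w_i$ forever. Otherwise set $x_j=y_j=0$ on $J$ and divide all variables by $1-\xi$.
> 3. For each $j\notin J$, draw $u_j$ independently and uniformly from $[0,1)$. Give $j$ the *virtual times* $(u_j+m)/f_j$, $m=0,1,\dots$
> 4. Visit the queues in order of virtual time, staying $x_j/f_j$ at queue $j$.

**Theorem 3 (Constant-Factor Guarantee).** We have $V\le U$. Algorithm 2 specifies in polynomial time a random timetable with expected reward at least $\frac35U$.

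A visit may be too short to clear the backlog left by a long job. The proof handles this by spreading each backlog over several later visits, as Lemma 1 permits.

**Theorem 4 (Approximation Scheme).** Fix $\varepsilon>0$ and $\beta\ge1$. For instances with $\max_i\tau_i\le\beta\min_i\tau_i$, one can compute in polynomial time a description of a random timetable with expected reward at least $(1-\varepsilon)V$.

Rates, rewards and patience need not be bounded. The degree of the polynomial grows rapidly with $\beta$ and $1/\varepsilon$.

### 5.3. Connection to the Cyclic Regime

For $n=2$, every route alternates between the queues, so Theorem 1 solves the unrestricted problem. For general $n$, let $V^{\rm sub}$ be the largest reward of a cyclic policy on any subset of the queues.

**Proposition 3 (Cost of Cyclic Routing).** For every $n\ge2$, the supremum of $V/V^{\rm sub}$ over instances is $n/2$.

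## 6. Closing Remarks

With a fixed visiting order, one exceptional queue suffices for optimality among all policies, provided that the server may decline to serve low-ranked queues. With a flexible order, exact optimization is hard but approximation is possible.

We do not claim the one-queue structure in the flexible regime. We also do not obtain an approximation scheme when the ratio of switchover times is unbounded; there our guarantee is $3/5$, which may not be tight. Flexible routing with switchover times that depend on the destination is left open as well.

## Appendix. Proofs

### A.1. Proofs in Section 4

**Proof of Lemma 1.** (i) We use induction on $k$, and also show that nobody arriving after $b_k$ can be served in the first $k$ visits.

A customer arriving in $(b_{k-1},a_k)$ would wait until at least $s_k$. This takes more than $\theta$, so she balks. Now consider a customer arriving at $t\in(a_k,b_k)$. Those ahead of her who are not served in earlier visits arrived in $(a_k,t)$. Since $\rho<1$, she would be served by time
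$$\max\{t,\ s_k+\rho(t-a_k)\}.$$
This is less than $e_k$. It is also less than $t+\theta$, because $s_k\le a_k+\theta$. So she joins and is served in visit $k$. Finally, either $b_k=e_k$ or these customers use the entire capacity $L_k/\rho$. In both cases later arrivals cannot be served in visit $k$.

(ii) Truncating the visit in progress at time $t$ does not change the amount that (1) serves by $t$. It thus suffices to compare totals over the first $K$ visits, and we use induction on $K$.

If $b_K<e_K$, visit $K$ works at full capacity, and we apply the hypothesis for $K-1$. Suppose $b_K=e_K$. If $a_l=b_{l-1}$ for all $l\le K$, every arrival up to $e_K$ is served. Otherwise let $l\le K$ be the last index with $a_l>b_{l-1}$. Then $a_l=s_l-\theta$, and visits $l,\dots,K$ serve $\theta+e_K-s_l$. No operation serves more in these visits, since its content at $s_l$ is at most $\theta$. Apply the hypothesis for $l-1$. ∎

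**Proof of Corollary 1.** (i) Under any policy and equilibrium, the customers waiting at time $t$ arrived in $[t-\theta,t]$. The outcome is therefore an operation for the timetable that it generates. By Lemma 1, announcing this timetable earns at least as much.

(ii) The old equilibrium remains an operation if we serve nobody in the new on-time, and neither admit nor serve anybody in the inserted time.

(iii) By (1), visit $k$ serves $\min\{L_k/\rho,\ L_k+\theta,\ L_k+s_k-b_{k-1}\}$, and $s_k-b_{k-1}\ge G$. ∎

**Proof of Lemma 2.** Each $\phi_i$ is continuous and jointly concave, and the feasible pairs $(x,g)$ form a compact convex set. Hence $\Phi$ is concave and has a largest maximizer.

Take a cyclic timetable. Choose horizons along which the average reward tends to its upper limit and the time fractions and cycle frequency converge to some $(x,g)$. Then $\sum_ix_i+Sg=1$. By Corollary 1(iii), and because service cannot exceed arrivals, the reward is at most $\sum_iw_i\phi_i(x_i,g)$.

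Conversely, if $g>0$, put $C=1/g$ and $L_i=x_iC$. By Corollary 1(iii), every visit to $i$ after the first serves at least
$$\min\{L_i/\rho_i,\ L_i+\theta_i,\ C\}=C\phi_i(x_i,g).\tag{4}$$
For $g=0$ we have $\phi_i=x_i$, so $\Phi(0)=\max_iw_i$. ∎

**Proof of Theorem 1.** Let $g$ be the *largest* maximizer of $\Phi$. If $g=0$, we are done. Otherwise let $C=1/g$.

*Step 1: In any optimal allocation $L$ with cycle $C$, if $L_i>h_i(C)$ then $\phi_i<1$.*

Suppose that $L_i>h_i(C)$ and $\phi_i=1$. Then $C-L_i\le\theta_i$ and $L_i\ge\rho_iC$. Equality in the latter would give $C\le P_i$ and $L_i=h_i(C)$, so $L_i>\rho_iC$.

Shorten this visit, and hence the cycle, by a small amount. The off time $C-L_i$ is unchanged and $L_i>\rho_iC$ still holds, so $\phi_i$ remains $1$. For every other queue, the served fraction $\min\{L_j/\rho_j,L_j+\theta_j,C\}/C$ does not decrease. This contradicts the maximality of $g$.

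*Step 2: Parts (i) and (ii).*

For fixed $C$, the reward per cycle from queue $i$ is concave in $L_i$, by (4). Its slope is $r_i\mu_i$ up to $h_i(C)$, then $w_i$ on an interval of length $(C-P_i)^+$, and then zero. The greedy allocation in Algorithm 1 is therefore optimal.

By Step 1, it neither completes a nonempty second piece nor assigns excess time. It thus consists of the first pieces of queues $1,\dots,k$ and at most one incomplete piece. If the latter is a first piece, it belongs to queue $k+1$. If it is the second piece of queue $j$, then $j\le k$ because $r_j\mu_j>w_j$. Moreover, $w_j$ is then the largest value of any nonempty second piece.

*Step 3: Part (iii).*

If $T=0$, then $k\ge1$ because the reward is positive, and $C=C_k$ by definition. Suppose that $T>0$ and $C\notin\{P_1,\dots,P_n\}$. Let $j$ be the exceptional queue.

For $g'$ near $g$, give each queue $i\le k$ other than $j$ the fraction $\rho_i\min\{1,P_ig'\}$, and give all remaining service time to $j$. These fractions are affine in $g'$. For $i\ne j$ we have $\phi_i=x_i/\rho_i$. The allocation of $j$ lies in the interior of a piece, so one term of $\phi_j$ is strictly smallest near $g$. The reward is therefore affine near $g$. Since it is maximal at $g$, it is constant there, which again contradicts the maximality of $g$. ∎

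**Proof of Theorem 2.** By the preceding proof, step 2 of the algorithm computes $\Phi(1/C)$, and the largest maximizer of $\Phi$ corresponds to one of the candidates.

By concavity, the successive differences along either sorted list are first positive, then zero, then negative, where any of these stretches may be empty. Bisection therefore finds the shortest best cycle in each list with $O(\log n)$ evaluations. The algorithm thus returns the solution analyzed in Theorem 1.

After sorting, one evaluation takes $O(n)$ operations. So does computing one $C_k$: scan the sorted $P_i$ to locate the linear piece that contains the root. ∎

**Proof of Proposition 1.** We use the following result of SLY (Section 5.1 and Proposition 2). Under finite post-clearance durations $(T_i)$, the equilibrium visit lengths are the unique nonnegative solution of
$$L_i=T_i+\frac{\rho_i}{1-\rho_i}\min\{\theta_i,\ C-L_i\},\qquad C=S+\sum_iL_i.\tag{5}$$

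(i) There is nothing to prove if serving one queue forever is optimal. Otherwise take the timetable of Theorem 1. If $L_i<h_i(C)$, lengthen this visit by a small $\delta$. By (4), the reward per cycle rises by at least $r_i\mu_i\delta>V^{\rm cyc}\delta$, which contradicts optimality.

Hence $T_i:=L_i-h_i(C)\ge0$ for all $i$. If $T_i=0$, then (5) holds by the definition of $h_i$. If $T_i>0$, then $C>P_i$ and $C-L_i>\theta_i$ by Steps 1 and 2 above, so (5) holds again. The timetable is thus the outcome of an exhaustive policy.

If all $r_i\mu_i$ equal $m$, then $\Phi(0)<m$, and $\Phi(g)\le m(1-Sg)<m$ for $g>0$.

(ii) We have $V^{\rm cyc}\le\sum_iw_i\le nV^{\rm ex}$. For tightness, take a small $\delta>0$ and let
$$\lambda_i=r_i=\theta_i=1,\quad \tau_i=\delta/n,\quad \rho_i=\delta/n\ \ (i<n),\quad \rho_n=1-\delta^2.$$
Since $C-L_n\ge\delta$, equation (5) gives $L_n\ge(1-\delta^2)/\delta$, and so $C\ge1/\delta$. An exhaustive policy with finite durations therefore earns at most $\sum_i(L_i+1)/C\le1+n\delta$. Serving one queue forever earns $1$.

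Now take $C=1$, set $L_i=\delta/n$ for $i<n$, and give the remaining time to queue $n$. By (4), this earns at least $n-2\delta$. Let $\delta\to0$. ∎

### A.2. Proofs in Section 5

**Proof of Proposition 2.** Pinwheel scheduling takes positive integers $d_1,\dots,d_n$ in binary. It asks for a two-sided sequence over $\{1,\dots,n\}$ in which every $d_i$ consecutive terms contain $i$, for each $i$. It is PSPACE-complete (Fotakis et al. 2026, Theorem 1.1).

Assume $n\ge2$, let $d=\max_id_i$, and set
$$\lambda_i=r_i=\tau_i=1,\qquad\mu_i=4d^2,\qquad\theta_i=d_i+\tfrac12.$$
If a valid sequence exists, follow it with visits of length $L=1/(2d)$. Each off period $G$ between visits to $i$ satisfies $L+G\le d_i(1+L)\le\theta_i\le2d=L/\rho_i$. Corollary 1(iii) gives $V=n$.

If no valid sequence exists, compactness gives an $M$ such that every word of length $M$ omits some $i$ in $d_i$ consecutive positions. Take any timetable without idle time. If it has an infinite visit, its reward is $1$. Otherwise divide it into groups of $M+1$ jobs.

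In each group, some queue $i$ stays off through $d_i+1$ switchovers and loses at least $1/2$ unit of arrivals. A group of duration $D$ also contains a job of length at least $D/(M+1)$, during which another queue is off. The loss in the group is therefore at least
$$\max\Big\{\frac12,\ \frac{D}{M+1}-d-\frac12\Big\}\ge cD,\qquad c=\frac1{(M+1)(2d+2)}.$$
The second term of the maximum also applies to a group cut off by the horizon, giving a loss of at least $cD-O(1)$. Hence $V\le n-c$. ∎

**Proof of Theorem 3.**

*Step 1: The upper bound.*

Take a timetable without idle time. Choose horizons along which the average reward tends to its upper limit and $x,f,y$ converge. Time accounting and Corollary 1(iii) give (2).

Of the arrivals to queue $i$ during a job of length $\ell$ at another queue, at most $\min\{\ell,\theta_i\}$ are served. Of those during one of its own switchovers, at most $\min\{\tau_i,\theta_i\}$ are served. A sum of minima is at most the minimum of the sums, so (3) follows. Thus $V\le U$.

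*Step 2: Normalization.*

We have $y_j\le x_j$ on $J$, and $\max_iw_i\le U$. If $\xi=1$, then $U=\max_iw_i$ and the algorithm is optimal.

Otherwise the rescaled solution is feasible, since the queues in $J$ contribute nothing to the constraints (3) of other queues. Its value $U'$ satisfies $U\le\xi\max_iw_i+(1-\xi)U'$, so $U'=U$.

For $j\notin J$, let $L_j=x_j/f_j$. Since $\sum_jf_j(L_j+\tau_j)=1$, the $k$th visit to $i$ ends at real time $k/f_i+O(1)$.

*Step 3: An operation for one queue.*

Fix $i\notin J$ and write $\theta=\theta_i$ and $z=(y_i-x_i)/f_i$. Every visit serves at least $L_i$, so if $z\le0$ the queue is served at rate at least $y_i$. Assume $z>0$.

Let $\eta_i=\min\{\tau_i,\theta\}$, and $\eta_j=\min\{L_j+\tau_j,\theta\}$ for $j\ne i$. Constraints (2) and (3) give
$$z\le L_i(1/\rho_i-1),\qquad z\le\theta,\qquad z\le\sum_{j\notin J}\frac{f_j}{f_i}\eta_j.\tag{6}$$
Let $v_k$ be the virtual time of the $k$th visit to $i$. For $k\ge2$, let $A_k$ be the sum of the weights $\eta_j$ of all jobs with virtual time in $[v_{k-1},v_k)$. Put $A_k=0$ for $k\le1$. The off period before visit $k$ lasts at least $A_k$.

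For an integer $m\ge1$, define
$$Z_k^m=\sum_{l=k-m+1}^kA_l,\qquad d^m_{lk}=\frac{zA_l}{\max\{\theta,Z^m_k\}}\quad(k-m<l\le k),$$
and let $d_{lk}^m=0$ for other $l$. Write $a=\theta/z=m_0+\gamma$, where $m_0\ge1$ is an integer and $0\le\gamma<1$. Put
$$d_{lk}=(1-\gamma)d^{m_0}_{lk}+\gamma d^{m_0+1}_{lk}.$$

The operation admits $\sum_kd_{lk}$ customers in the off period before visit $l$, and reserves $d_{lk}$ of them for visit $k$. During visit $k$, it serves new arrivals immediately and serves the reserved customers at a constant rate. Three checks show that this is feasible.

- *Arrivals.* Since $d^m_{lk}\le zA_l/\theta$, we have $\sum_kd_{lk}\le azA_l/\theta=A_l$.
- *Service.* We have $\sum_ld^m_{lk}=z\min\{1,Z^m_k/\theta\}\le z$, which fits in the spare capacity by (6).
- *Content.* The content peaks at the start of a visit $k$, when it equals $\sum_{l\le k\le k'}d_{lk'}$. For $d^m$, only the $m$ visits $k'=k,\dots,k+m-1$ contribute, each at most $z$. So the content is at most $(1-\gamma)m_0z+\gamma(m_0+1)z=\theta$.

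*Step 4: Expected service.*

Let $k>m$ and condition on $u_i$. The interval $[v_{k-m},v_k)$ contains $m$ virtual times of $i$. For $j\ne i$, the number of virtual times of $j$ in it is a constant plus a Bernoulli variable, and has mean $mf_j/f_i$. These numbers are independent.

Thus $Z^m_k/\theta$ is a sum of independent variables $X_s\in[0,1]$, and by (6) its mean is at least $m/a$. The standard inequality $\min\{1,\sum_sX_s\}\ge1-\prod_s(1-X_s)$ gives
$$\mathbb E\min\{1,Z^m_k/\theta\}\ge1-e^{-m/a}.$$

Let $N$ equal $m_0+1$ with probability $\gamma$ and $m_0$ otherwise, and put $Y=N/a-1$. Then $\mathbb EY=0$, $Y\ge-1/2$, and
$$\mathbb EY^2\le\frac{\gamma(1-\gamma)}{(1+\gamma)^2}\le\frac18,$$
where the last inequality is equivalent to $(1-3\gamma)^2\ge0$. The function $(e^{-t}-1+t)/t^2=\int_0^1(1-s)e^{-st}\,ds$ is decreasing in $t$ and is below $3/5$ at $t=-1/2$. Therefore
$$\mathbb Ee^{-N/a}\le e^{-1}\Big(1+\frac35\cdot\frac18\Big)<\frac25.$$

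For $k>m_0+1$, the operation thus serves at least $L_i+\frac35z$ in visit $k$, in expectation. By Lemma 1, the expected service rate of queue $i$ is asymptotically at least $x_i+\frac35(y_i-x_i)\ge\frac35y_i$. Sum with weights $w_i$. Average rewards are bounded, so the reverse Fatou lemma completes the proof. ∎

**Proof of Theorem 4.** Rescale time so that $1\le\tau_i\le\beta$, and assume that $1/\varepsilon\ge10$ is an integer. It suffices to prove a guarantee of $1-O(\varepsilon)$ with an absolute constant.

Let $M=2\beta/\varepsilon$, and let $\mathcal L$ be the set of multiples of $\varepsilon$ in $[1,M]$. Put $q=|\mathcal L|$ and $\Gamma=1+qM/\varepsilon$. For $H\ge M$, put $\Delta=H/\varepsilon$. Let $R=R(H)$ be the least integer such that, with $\sigma=\lfloor\varepsilon R/(qM)\rfloor$,
$$\sigma>\Gamma,\qquad2\Gamma R\le\varepsilon(\sigma-\Gamma)^2,\qquad3(q+1)\Delta\le\varepsilon R.\tag{7}$$
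Define $H_0=M$ and $H_{j+1}=4R(H_j)/\varepsilon$ for $0\le j<1/\varepsilon$. These numbers depend only on $\beta$ and $\varepsilon$.

*Step 1: A linear program for each $j$.*

Put $H=H_j$. Call queue $i$ *impatient* if $\theta_i\le H$, and *patient* if $\theta_i>H_{j+1}$. Other queues are ignored.

A *pattern* $\pi$ is a sequence of jobs with lengths in $\mathcal L$ and total length $|\pi|\in[\Delta,2\Delta]$. A job of length $\ell$ is either *blank* or assigned to an impatient queue $i$ with $\ell\ge\tau_i+\varepsilon$. A pattern has at most $2\Delta$ jobs, so there are polynomially many patterns.

Let $b_\ell(\pi)$ be the number of blanks of length $\ell$. Let $v(\pi)$ be the total reward of the finite timetable that idles for time $H$ and then follows $\pi$, idling in the blanks. It is computed from (1).

For a patient queue $i$ and $\ell\in\mathcal L$ with $\ell\ge\tau_i+\varepsilon$, put $m_{i\ell}=\min\{(\ell-\tau_i)/\rho_i,\theta_i\}$. Consider
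$$\max_{p,f\ge0}\ \sum_\pi p_\pi v(\pi)+\sum_{i\text{ patient}}w_iy_i\tag{8}$$
subject to
$$y_i=\sum_\ell m_{i\ell}f_{i\ell}\le1,\qquad\sum_\pi p_\pi|\pi|=1,\qquad\sum_if_{i\ell}\le\sum_\pi p_\pi b_\ell(\pi)\quad(\ell\in\mathcal L).$$
The algorithm solves (8) for each $j$ and keeps the best solution.

*Step 2: For some $j$, the value of (8) is at least $(1-O(\varepsilon))V$.*

Take a timetable without idle time whose reward is at least $(1-\varepsilon)V$. Insert a switchover after every $\beta/\varepsilon$ time units of an uninterrupted visit. Then lengthen each visit by an amount in $[\varepsilon,2\varepsilon)$ so that its job length lies in $\mathcal L$. Time is stretched asymptotically by at most $(1+\varepsilon)(1+2\varepsilon)$. By Corollary 1(ii), the reward remains at least $(1-O(\varepsilon))V$.

Choose horizons along which this reward is approached and all service rates converge. For some $j$, the queues with $\theta_i\in(H_j,H_{j+1}]$ earn at most an $\varepsilon$ fraction of it. For this $j$, cut the timetable into consecutive patterns, treating as blanks all jobs of queues that are not impatient. Along a further subsequence, let $p_\pi$ be the frequency of $\pi$, and $f_{i\ell}$ the frequency of jobs of length $\ell$ at patient queue $i$. The last two constraints of (8) hold.

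An impatient queue holds at most $H$ customers when a pattern starts. An operation can admit this many during an idle period of length $H$. By Lemma 1, each occurrence of $\pi$ therefore earns at most $v(\pi)$ from impatient queues.

A job of length $\ell$ at a patient queue serves at most $(1+\varepsilon)m_{i\ell}$, by Corollary 1(iii) and $M\le\varepsilon\theta_i$. We can thus scale down each vector $(f_{i\ell})_\ell$ so that $y_i$ equals the served fraction divided by $1+\varepsilon$. This gives a feasible solution with the required value.

*Step 3: A repeating frame.*

Take the solution kept by the algorithm. Fix $f$ and reoptimize $p$. There are $q+1$ constraints on $p$, so a basic optimal solution uses at most $q+1$ patterns.

A *frame* contains $\lceil Rp_\pi\rceil$ copies of each pattern, each preceded by idle time $H$. It also contains $\sigma$ extra blanks of every length. By (7), its length $R'$ satisfies
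$$R\le R'\le(1+\varepsilon)R+3(q+1)\Delta+\sigma qM\le(1+3\varepsilon)R.$$
Repeat the frame forever. Concatenating the operations that define $v(\pi)$ earns at least $R\sum_\pi p_\pi v(\pi)$ per frame from impatient queues. Each frame has at least $R\sum_if_{i\ell}+\sigma$ blanks of length $\ell$.

*Step 4: Requests of patient queues.*

Fix a patient queue with $y_i>0$. Merge the progressions $\{1/f_{i\ell},2/f_{i\ell},\dots\}$ over all $\ell$ with $f_{i\ell}>0$, breaking ties in a fixed order. Let the $k$th point be $v_k$, coming from length $\ell_k$. Create a *request* of length $\ell_k$ at time
$$t_k=\frac1{y_i}\sum_{l\le k}m_{i\ell_l}.$$
Among the first $k$ points, between $f_{i\ell}v_k-1$ and $f_{i\ell}v_k$ have length $\ell$. Hence $0\le v_k-t_k\le B:=\sum_\ell m_{i\ell}/y_i$.

Visit lengths lie in $[\varepsilon,M]$, so $m_{i\ell'}\le(M/\varepsilon)m_{i\ell}$ for all $\ell,\ell'$. Together with $f_{i\ell}m_{i\ell}\le y_i$, this gives $f_{i\ell}B\le qM/\varepsilon$.

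Since $f$ is rational, the requests are periodic. Extend them to the whole line and shift them by a uniformly random fraction of their period, independently across queues. Let $N_{i\ell}$ count the requests of length $\ell$ in a fixed interval of length $R$. Then
$$\mathbb EN_{i\ell}=Rf_{i\ell},\qquad|N_{i\ell}-Rf_{i\ell}|\le f_{i\ell}B+1\le\Gamma.$$
Consequently $\operatorname{Var}N_{i\ell}\le\Gamma\,\mathbb E|N_{i\ell}-Rf_{i\ell}|\le2\Gamma Rf_{i\ell}$. The constraints of (8) give $\sum_if_{i\ell}\le1$, so these variances sum over $i$ to at most $2\Gamma R$.

*Step 5: Filling the blanks.*

Assign the requests in $[aR,(a+1)R)$ to frame $a$, which occupies $[aR',(a+1)R')$. For each $\ell$, place all requests of length $\ell$ in blanks of that length if there are enough. Otherwise discard them all. Unused blanks stay idle.

Condition on the shift of queue $i$. Its requests of length $\ell$ are discarded only if the count from the other queues exceeds its mean by more than $\sigma-\Gamma$. By Chebyshev's inequality and (7), this has probability at most $\varepsilon$.

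Now write $t_k$ for the shifted times. To a placed request $k$ of queue $i$, assign the arrivals in the interval of length $(1-\varepsilon)m_{i\ell_k}$ that ends at $t_kR'/R-R'$. Ignore the boundedly many such intervals that begin before time zero.

The intervals are disjoint, because $t_k-t_{k-1}\ge m_{i\ell_k}$. Their customers arrive before the frame starts, and the visit has the capacity to serve them. They wait at most $(1-\varepsilon)\theta_i+2R'\le\theta_i$, since $\theta_i>4R/\varepsilon$. The assignment is therefore an operation. It serves at least $(1-\varepsilon)^2Ry_i$ per frame in expectation, apart from the initial frames.

By Lemma 1 and the reverse Fatou lemma, the expected reward is at least $(1-\varepsilon)^2R/R'$ times the value of (8). By Step 2, this is at least $(1-O(\varepsilon))V$. The frame, the numbers $f_{i\ell}$ and the random shifts describe the timetable. ∎

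**Proof of Proposition 3.** Take any timetable, and horizons along which its reward is approached and all service rates converge. The two most rewarding queues earn at least a $2/n$ fraction of the reward. Replace all other jobs by idle time and absorb this time into visits, using Corollary 1(ii). The result is a cyclic timetable on these two queues, so $V\le(n/2)V^{\rm sub}$.

For tightness, fix $\delta\in(0,1/2)$ and a positive integer $K$. Let $D_0=1$ and $D_i=KD_{i-1}/(1-2\delta)$, and set
$$\lambda_i=r_i=1,\qquad\rho_i=\delta,\qquad\theta_i=D_i,\qquad\tau_i=\delta D_i.$$
Let block $B_0$ be one unit of idle time. Let $B_i$ consist of $K$ copies of $B_{i-1}$, followed by a visit of length $\delta D_i$ to queue $i$ and its switchover. Then $B_i$ has length $D_i$.

Repeat $B_n$ forever. Visits to $i$ start at least $D_i$ apart, so each one after the first serves $D_i$, by Corollary 1(iii). Copies of $B_i$ cover a fraction $(1-2\delta)^{n-i}$ of the time. Hence $V\ge n(1-2\delta)^n$.

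A single queue earns at most $1$. On a larger subset with largest index $m$, a cyclic policy has $g\le1/(\delta D_m)$. By Lemma 2, it earns at most
$$1+\sum_{i<m}(x_i+\theta_ig)\le2+\frac n{\delta K}.$$
Let $K\to\infty$ and then $\delta\to0$. ∎
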